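# Sampling for Visualizations without False Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

A chart drawn from samples can show a difference that is not in the data. We ask what it costs to rule this out when ties are allowed. Call a chart *faithful* if every height is within $r$ of the true average and every strict comparison it shows is true. Consider a table of $N\ge 16k$ values in $[0,1]$, divided into $k$ groups that can be sampled separately. For $r$ and the failure probability below absolute constants, we determine, up to a constant factor, the worst-case number of tuples needed for a faithful bar chart or trend line. Ignoring logarithms, it is $\min\{N,\sqrt{kN}/r,k^2/r^2\}$, however close the averages are.

Now let each group have $n$ tuples, and require every visible $d$-th difference to be real; for $d=2$ this means every bend. For fixed $d<k$, and for $r$ and failure probability small in terms of $d$, the cost is $\min\{N,\,N(r^2n)^{-1/(2d)},\,k^{2d}/r^2\}$ up to logarithms. If the analyst may also compare the gaps between bars, a constant fraction of the table must be read in the worst case once $k\ge\max\{4,\log_2 n\}$.

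## 1. Introduction

Suppose an analyst plots the result of

`SELECT STORE, AVG(RATING) FROM REVIEWS GROUP BY STORE`

and the system answers from a sample. If one bar is taller than another, she will conclude that the first store is rated better. She would like that conclusion to be true.

Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld [1] offer two guarantees. Their algorithm IFocus orders all bars correctly, but its cost grows as $\eta^{-2}$ when two averages are $\eta$ apart, so nearly tied groups are read in full. Their resolution variant avoids this cost by allowing averages within $r$ of each other to appear in either order. However, two such averages can fall on opposite sides of a pixel boundary, however small $r$ is. The analyst may then see a difference that points the wrong way.

We study a third guarantee: **close bars may be drawn equal, but every difference that is drawn must be real.** The same demand makes sense for anything else an analyst reads from a chart, such as a bend in a trend line, or one gap exceeding another. It can always be met at a cost that does not depend on the distances between the averages. That cost depends sharply on what is being compared.

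| What must be real | Worst-case tuples read ($n=N/k$ per group) | Precision |
|---|---|---|
| Differences between bars, or rises and falls of a line | $\min\{N,\ \sqrt{kN}/r,\ k^2/r^2\}$, logarithms omitted | Theorem 3.7, tight up to a constant, including the logarithms |
| $d$-th differences of a line, $d$ fixed | $\min\{N,\ N(r^2n)^{-1/(2d)},\ k^{2d}/r^2\}$, logarithms omitted | Theorem 4.1, tight up to $O(\log^2 k)$ |
| Comparisons between gaps | $\min\{N,\ 2^{\Theta(k)}r^{-2}\log(1/\delta)\}$ | Theorem 4.4, tight up to the constant in the exponent |

Here $\delta$ is the failure probability. The lower bounds assume $n\ge16$ and sufficiently small $r$ and $\delta$.

Our bar chart algorithm rounds all averages to one shifted grid. That idea is known. Chen, Bastan, Pavan and Vinodchandran [2] use it for list-replicable estimation with $\tilde O(k^2/r^2)$ expected samples, and this gives the last term of the first row up to logarithms. For that row, we contribute a fixed sample budget with the exact logarithms at every table size, and a matching lower bound that holds even for trend lines. The second row needs a different algorithm, because rounding creates false bends. The third row shows that the savings can disappear altogether.

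## 2. Formal Problem Description

### 2.1 Visualization Setting

**Setting.** We use the model of [1]. There are $k$ groups of values in $[0,1]$. Group $i$ has known size $n_i\ge1$ and unknown average $\mu_i$, and $\sum_i n_i\le N$. We write $n=N/k$.

**Access.** An algorithm repeatedly chooses a group and reads a uniformly random unread tuple from it. Its cost $\mathcal C$ is the number of tuples read. It can *scan* group $i$, which reveals $\mu_i$ exactly at cost $n_i$. It can also simulate independent samples with replacement, using at most one read per sample.

### 2.2 Formal Problem

A *family of comparisons* is a finite set $\mathcal B$ of nonzero vectors in $\mathbb R^k$ that is closed under negation.

**Problem 1 (AVG-Faithful).** Given $\mathcal B$, $r\in(0,1]$ and $\delta\in(0,1/2]$, return $\nu\in\mathbb R^k$ such that, on every table and with probability at least $1-\delta$:

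1. $\|\nu-\mu\|_\infty\le r$;
2. for all $b\in\mathcal B$, if $\langle b,\nu\rangle>0$ then $\langle b,\mu\rangle>0$.

We call such a $\nu$ *faithful*. Let $\Delta$ be the forward difference, $(\Delta x)_i=x_{i+1}-x_i$. We consider three families.

- **Bars** compares $\mu_i$ with $\mu_j$, for all $i,j$.
- **Trend$_d$** compares $(\Delta^d\mu)_i$ with $0$, for all $i$. Trend$_1$ covers rises and falls, and Trend$_2$ covers bends.
- **Gaps** compares $\mu_i-\mu_j$ with $\mu_{i'}-\mu_{j'}$, for all indices, not necessarily distinct.

### 2.3 Characterizing Performance

For $1\le\ell\le k$, define
$$f_d(\ell)=\frac{k\,\ell^{2d-1}}{r^2}\ln\frac{2k}{\ell\delta},\qquad T_d=\max_{1\le \ell\le k}\min\Big\{f_d(\ell),\frac N\ell\Big\}.$$
The function $f_d$ is increasing and $N/\ell$ is decreasing, so there are three regimes.

- **Small tables.** If $r^2n\le\ln(2k/\delta)$, then $T_d=N$.
- **Large tables.** If $r^2n\ge k^{2d}\ln(2/\delta)$, then $T_d=f_d(k)=k^{2d}r^{-2}\ln(2/\delta)$.
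- **Intermediate tables.** Otherwise $T_d=f_d(\ell^*)=N/\ell^*$, where $\ell^*$ is the crossing point.

In the last case, let $L=\ln(2k/(\ell^*\delta))\ge1$. Then $\ell^*=(r^2n/L)^{1/(2d)}$, and $L$ is within a factor $2$ of $L-\frac{1}{2d}\ln L$. This gives
$$T_d=\Theta\bigg(N\Big(\frac{1}{r^2n}\ln\frac{2k}{\delta\,(r^2n)^{1/(2d)}}\Big)^{1/(2d)}\bigg).$$

## 3. The Algorithm and Its Analysis

This section treats Bars and Trend$_1$. We describe the algorithm, prove it correct, bound its cost, and then prove a matching lower bound.

### 3.1 The IShift Algorithm

Let $\lfloor x\rfloor_\theta$ be the largest point of $\theta+r\mathbb Z$ that is at most $x$. This map is monotone and moves each point by less than $r$. Hence $(\lfloor\mu_i\rfloor_\theta)_i$ is faithful for Bars, for every offset $\theta$.

Computing this vector is expensive only for groups whose averages are near the grid. IShift therefore keeps an interval $I$ of candidate offsets and a set $A$ of groups that may be near the grid, and shrinks both.

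**Algorithm 1: IShift.** The parameter is an integer $J\ge1$ with $8^{J-1}\le2k$.

1. Set $A=\{1,\dots,k\}$ and $I=(0,r)$. Give group $i$ the weight $\omega_i=1/k+n_i/N$.
2. For $j=1,\dots,J$:
   - Set $\varepsilon_j=r\,2^{-J}4^{-j}/8$, $\ a_j=16k\,8^{-j}$ and $\delta_j=\delta\,2^{j-J-1}/a_j$.
   - For each $i\in A$, let $\hat\mu_i$ be the mean of $\lceil\ln(2/\delta_j)/(2\varepsilon_j^2)\rceil$ fresh independent samples.
   - Cut $I$ into eight equal parts and trim $\varepsilon_j$ from both ends of each, giving open intervals $I^1,\dots,I^8$.
   - Let $A^t$ contain those $i\in A$ for which $[\hat\mu_i-\varepsilon_j,\hat\mu_i+\varepsilon_j]$ meets $I^t+r\mathbb Z$.
   - Choose $t$ so that $A^t$ has the least weight. Set $I=I^t$ and $A=A^t$.
3. Scan each $i\in A$ and set $\hat\mu_i=\mu_i$.
4. Let $\theta$ be the midpoint of $I$. Return $\nu_i=\lfloor\hat\mu_i\rfloor_\theta$ for all $i$.

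### 3.2 Proof of Correctness

Let $I_j$ and $A_j$ be the values of $I$ and $A$ after round $j$. The following invariants hold whatever the samples are.

**Lemma 3.1.** For every $j$, we have $|I_j|>r8^{-j}/2$ and $\omega(A_j)\le2\cdot8^{-j}$.

*Proof.* Since $|I_j|=|I_{j-1}|/8-2\varepsilon_j$,
$$8^j|I_j|=8^{j-1}|I_{j-1}|-\tfrac r4\,2^{j-J}.$$
The subtracted terms sum to less than $r/2$, which proves the first claim.

The sets $I^t+r\mathbb Z$ are open and are separated by gaps of length at least $2\varepsilon_j$. A closed interval of length $2\varepsilon_j$ therefore meets at most one of them. So $A^1,\dots,A^8$ are disjoint, and the weight falls by a factor of at least $8$ in each round. It starts at no more than $2$. ∎

> **Theorem 3.2 (Faithfulness).** With probability at least $1-\delta$, IShift returns $\nu_i=\lfloor\mu_i\rfloor_\theta$ for all $i$.

*Proof.* By Lemma 3.1, round $j$ samples at most $a_j$ groups. By Hoeffding's inequality [3], each of its confidence intervals misses its average with conditional probability at most $\delta_j$. Since $\sum_j a_j\delta_j<\delta$, all intervals are correct with probability at least $1-\delta$.

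Assume they are. If $i$ leaves $A$ in round $j$, its interval contains both $\mu_i$ and $\hat\mu_i$, and it avoids $I_j+r\mathbb Z\supseteq\theta+r\mathbb Z$. The two numbers therefore round to the same grid point. All other groups are scanned. ∎

### 3.3 Sample Complexity of IShift

> **Theorem 3.3 (Sample Complexity).** For each $\ell\in[1,k]$, there is a $J$ for which IShift always reads $O(f_1(\ell)+N/\ell)$ tuples. There is also a $J$ for which it scans nothing and always reads $O(f_1(k))$ tuples. Consequently, $O(T_1)$ reads suffice for Bars.

*Proof.* Put $\ell_0=8^J$ and $t=J-j$. Then
$$a_j=\frac{16k\,8^t}{\ell_0},\qquad \varepsilon_j=\frac{r\,4^t}{8\ell_0},\qquad \frac2{\delta_j}=\frac{64k\,16^t}{\ell_0\delta}.$$
So round $j$ costs
$$O\Big(2^{-t}\,\frac{k\ell_0}{r^2}\Big(t+\ln\frac{64k}{\ell_0\delta}\Big)\Big).$$
The sum over $t$ is $O\big(k\ell_0r^{-2}\ln(64k/(\ell_0\delta))\big)$. By Lemma 3.1, the scans cost at most $2N/\ell_0$.

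For the first claim, take $8^{J-1}\le\ell<8^J$. For the second, take $8^{J-1}\le2k<8^J$. Then $\omega(A_J)<1/k$, so $A_J$ is empty.

To obtain $O(T_1)$, scan small tables, use the second choice for large tables, and use $\ell=\ell^*$ for intermediate tables. ∎

### 3.4 Computational Complexity

IShift has $O(\log k)$ rounds, and the sizes of the active sets sum to $O(k)$. Apart from drawing and averaging samples, it performs $O(k)$ arithmetic operations.

### 3.5 Lower Bounds on Sample Complexity

An algorithm is free to choose which differences to show, so there is no single comparison that it must resolve. We instead build random tables in which *every* possible output can be falsified by changing a few hidden signs.

**Hard tables.** In all lower bounds, every group has $n\ge16$ tuples. We assume that $16$ divides $n$; rounding $n$ down loses at most a factor of $2$. Fix $x\in[1/4,3/4]^k$, a number $u_0\in(0,1/32]$, and $s$ disjoint sets of groups, called *blocks*. Put
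$$a=\lfloor2nu_0\rfloor+1\le n/8,\qquad u=\frac a{2n},\qquad\text{so that}\quad u_0<u\le\max\{2u_0,1/n\}.$$
Each group $i$ in a block receives an independent uniform sign $\sigma_i$. It has $n/2+\sigma_ia$ tuples equal to $x_i+1/4$, and the rest equal to $x_i-1/4$. Thus $\mu_i=x_i+\sigma_iu$. A group outside the blocks has all its tuples equal to $x_i$.

A *trap* for an output $\nu$ is a set of groups, possibly empty, together with a sign pattern on that set, such that $\nu$ is unfaithful whenever $\sigma$ agrees with the pattern.

**Lemma 3.4.** Suppose that for every $\nu$, each block contains a trap with at most $q$ groups, where $q\ge1$. If $\delta\le4^{-(q+4)}$, then every algorithm for Problem 1 has
$$\mathbb E\,\mathcal C=\Omega\Big(\frac sq\,\min\Big\{n,\ \frac{\ln(s/\delta)}{u_0^2}\Big\}\Big).$$

*Proof.* **Step 1: information per read.** Let $m_i$ be the number of reads from a group $i$ in a block. Let $\lambda_i$ be the log-likelihood ratio of $\sigma_i=+1$ against $\sigma_i=-1$ for the first $\min\{m_i,n/8\}$ of these reads.

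Before each such read, at least $n/4$ tuples of each value remain, under either sign. The probability of the higher value is therefore in $[1/4,3/4]$, and it differs between the two signs by at most $2a/(7n/8)\le5u$. Each read thus changes $\lambda_i$ by at most $20u$, and has Kullback–Leibler divergence at most $150u^2$ in either direction. Summing over reads gives $\mathbb E[\sigma_i\lambda_i]\le150u^2\,\mathbb E m_i$.

The likelihood of a transcript factors over the groups. Hence, given the transcript up to a stopping time, the signs are independent. Stop when the algorithm terminates or makes its $(n/8)$-th read from group $i$, whichever comes first. At that time $\sigma_i$ has conditional mean $\tanh(\lambda_i/2)$. Therefore
$$\mathbb E\sum_i\lambda_i\tanh(\lambda_i/2)\le150u^2\,\mathbb E\,\mathcal C.\tag{1}$$

**Step 2: the traps must be unlikely.** Given the final transcript and output, choose one trap in each block. Let $\pi_j$ be the conditional probability that $\sigma$ agrees with the trap in block $j$. These events are conditionally independent.

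By Markov's inequality, with probability at least $1/2$ the conditional failure probability is at most $2\delta$. In that case $\prod_j(1-\pi_j)\ge1-2\delta$, so $\sum_j\pi_j\le4\delta$. Hence at most $s/4$ blocks have $\pi_j\ge16\delta/s$.

**Step 3: unlikely traps are expensive.** Consider a transcript as in Step 2. If at least half of the traps contain a group with $m_i\ge n/8$, then $\mathcal C\ge sn/16$.

Otherwise, at least $s/4$ traps contain no such group and have $\pi_j<16\delta/s$. For each of them,
$$\pi_j\ge2^{-q}\exp\Big(-\sum_{i\in\text{trap}}|\lambda_i|\Big).$$
So the trap contains a group with
$$|\lambda_i|\ge\frac1q\ln\frac{s}{2^{q+4}\delta}\ge\frac{\ln(s/\delta)}{2q}\ge\ln2.$$
For this group, $\lambda_i\tanh(\lambda_i/2)\ge|\lambda_i|/3$. All terms of the sum in (1) are nonnegative, so the sum is at least $s\ln(s/\delta)/(24q)$.

One of the two cases has probability at least $1/4$. The lemma follows from (1) and $u^{-2}\ge\min\{u_0^{-2}/4,\ n^2\}$. ∎

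Traps arise when many small differences add up to a large one. Call a block a *ramp* if it supports comparisons $b^1,b^2,\ldots\in\mathcal B$, each with at most $q$ nonzero entries, and a nonzero nonnegative combination $z$ of them, such that
$$\langle b^t,x\rangle\le u_0\|b^t\|_1\ \text{ for all }t,\qquad \langle z,x\rangle\ge3r\|z\|_1.$$

**Lemma 3.5.** For every $\nu$, a ramp contains a trap with at most $q$ groups.

*Proof.* Suppose first that $u>r$. Take any group $i$ in the block, and choose $\sigma_i$ to move $\mu_i$ away from $\nu_i$. This violates condition 1.

Now suppose $u\le r$. If $|\nu_i-x_i|>2r$ somewhere in the block, the empty set is a trap. Otherwise $\langle z,\nu\rangle\ge r\|z\|_1>0$, so $\langle b^t,\nu\rangle>0$ for some $t$. Setting $\sigma_i=-\operatorname{sign}(b^t_i)$ on the support of $b^t$ gives
$$\langle b^t,\mu\rangle=\langle b^t,x\rangle-u\|b^t\|_1<0,$$
which violates condition 2. ∎

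Let $C_d=3(2d)^d/d!$ and $r_d=\min\{1/96,\ 1/(4C_d)\}$.

> **Theorem 3.6 (Lower Bound).** Let $k>d\ge1$, $n\ge16$, $r\le r_d$ and $\delta\le4^{-(d+5)}$. Every algorithm for Trend$_d$ has expected cost $\Omega_d(T_d)$ on some table with equal groups of at most $n$ tuples.

*Proof.* Given $\ell\in[1,k]$, let $h=\max\{1,\lfloor(\ell-1)/d\rfloor\}$. Form $s=\lfloor k/(dh+1)\rfloor$ blocks, each of $dh+1$ consecutive groups. Then $h=\Theta_d(\ell)$ and $s=\Theta_d(k/\ell)$. Within each block, set
$$x_j=\tfrac12+C_d\,r\Big(\frac{j}{dh}\Big)^d,\qquad j=0,\dots,dh,$$
and set $x_i=1/2$ elsewhere.

Each $d$-th difference inside a block has $\ell_1$ norm $2^d$ and value $3r\,2^dh^{-d}$ on $x$. Let $z$ be the $d$-th difference with step $h$. It has norm $2^d$ and value $3r\,2^d$ on $x$. If $E$ denotes the shift, then
$$z=(E^h-1)^d=(1+E+\dots+E^{h-1})^d\Delta^d,$$
so $z$ is a nonnegative combination of unit-step differences.

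Each block is therefore a ramp with $u_0=3r/h^d$ and $q=d+1$. Lemmas 3.4 and 3.5 give cost $\Omega_d(\min\{N/\ell,f_d(\ell)\})$. Now maximize over $\ell$. ∎

Trend$_1$ is contained in Bars, so Theorems 3.2, 3.3 and 3.6 settle both problems.

> **Theorem 3.7 (Optimality).** Let $k\ge2$, $N\ge16k$, $r\le1/96$ and $\delta\le2^{-12}$. Over tables with $k$ groups and at most $N$ tuples, the optimal worst-case expected cost is $\Theta(T_1)$, both for Bars and for Trend$_1$.

### 3.6 Discussion

**Maps.** A choropleth compares adjacent regions. If its adjacency graph has a Hamiltonian path, as a grid does, then its comparisons lie between Trend$_1$ and Bars. Theorem 3.7 therefore applies to it.

**Round-robin sampling.** The baseline of [1] takes one sample from every group in each round. Under the assumptions of Theorem 3.7, any such algorithm needs
$$\Omega\big(\min\{N,\ k^3/(r^2\ln 2k)\}\big)$$
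reads in expectation on some table, whatever its stopping rule.

To see this, we may assume $n>\ln(2k)$, since otherwise Theorem 3.7 already gives $\Omega(N)$. Take a single ramp with $d=1$ and $h=k-1$. Let $m_0=\lfloor c\min\{n,1/(u^2\ln2k)\}\rfloor$ for a small absolute constant $c$. By Step 1 above and the maximal Azuma inequality, with probability at least $1/2$ all $|\lambda_i|$ stay at most $1$ throughout the first $m_0$ rounds. Stopping in such a state fails with conditional probability at least $e^{-2}/4$, so this happens with probability at most $4e^2\delta<1/4$. Hence the algorithm runs for more than $m_0$ rounds with probability at least $1/4$, which gives the bound.

For example, take constant $r$ and $\delta$, and $k=N^{1/3}$. Round-robin sampling then reads $\Omega(N/\log N)$ tuples, while IShift reads $O(N^{2/3})$.

## 4. Extensions

### 4.1 Bends and Higher Differences

> **Theorem 4.1.** Fix $d\ge2$. Let $k>d$, and let every group have at most $n=N/k$ tuples. Trend$_d$ can be solved with $O_d(T_d\log^2k)$ reads, and with $O_d(T_d)$ reads on large tables. By Theorem 3.6, $\Omega_d(T_d)$ reads are necessary when $n\ge16$, $r\le r_d$ and $\delta\le4^{-(d+5)}$.

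We round the $(d-1)$-th differences instead of the averages. This creates no false $d$-th differences, but its errors accumulate along the line. We stop the accumulation by cancelling the first $d$ moments of the error in each stretch of $\ell$ positions. The corrections must have signs that the data permit, and we must find them with few scans.

**Step 1: rounding.** Fix an integer $\ell\in[1,k]$ and put
$$\rho=\frac{r}{(4d+4)\ell^{d-1}},\qquad g=\Delta^{d-1}\mu,\qquad\beta=\Delta^d\mu.$$
One sample from each of $d$ groups gives an unbiased sample of $g_i$, lying in an interval of length $2^{d-1}$. Scanning those $d$ groups gives $g_i$ exactly.

Run IShift on $g$, padded with zeros to $k$ terms. Use equal weights, grid spacing $\rho$, failure probability $\delta/2$, and $4^{d-1}$ times as many samples. By the proof of Theorem 3.3, this costs $O_d(f_d(\ell)+N/\ell)$.

Assume the run succeeds, and let $\tilde g$ be the rounded sequence. If it fails, the later steps are cut off at their stated budgets. Define
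$$\gamma=\Delta\tilde g,\qquad\xi=\beta-\gamma.$$
We know $\gamma$, and its entries lie in $\rho\mathbb Z$. Since the entries of $g-\tilde g$ lie in $[0,\rho)$,
$$\Big|\sum_{i\in I}\xi_i\Big|<\rho\quad\text{for every interval }I.\tag{2}$$

Call $w$ a *legal correction* if $w_i=t_i\operatorname{sign}(\xi_i)$ with $0\le t_i\le\rho$ for every $i$. Legal corrections form a convex set. They also preserve condition 2, in the following sense:
$$\gamma_i+w_i>0\Rightarrow\beta_i>0,\qquad\gamma_i+w_i<0\Rightarrow\beta_i<0.\tag{3}$$
Indeed, suppose $\gamma_i+w_i>0$. If $\xi_i\le0$, then $\gamma_i>0$, and $\beta_i>0$ because rounding is monotone. If $\xi_i>0$, then $\gamma_i>-\rho$. Hence $\gamma_i\ge0$ and $\beta_i=\gamma_i+\xi_i>0$. The second implication is symmetric.

**Step 2: correcting in one direction.** Split the positions $1,\dots,k-d$ into $\lceil(k-d)/\ell\rceil$ intervals of length at most $\ell$, called *stretches*. We use two facts.

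- *Exact sums are cheap.* Let $p$ be a polynomial of degree less than $d$. In $\sum_{i=a}^{a'}p(i)\beta_i$, the coefficient of $\mu_j$ for $a+d\le j\le a'$ is a $d$-th difference of $p$, and so vanishes. Thus $\sum_{i=a}^{a'}p(i)\xi_i$ can be computed exactly by scanning at most $2d$ groups.
- *Summation by parts.* Suppose all interval sums of a sequence have magnitude at most $S$, and monotone weights lie in $[0,W]$. Then the weighted sum has magnitude at most $SW$.

**Lemma 4.2.** Given a stretch $B$ and a polynomial $p$ of degree less than $d$, we can use $O_d(\log 2\ell)$ scans to find a legal correction $w$, supported in $B$, with
$$\|w\|_1\le2d\rho\qquad\text{and}\qquad\sum_{i\in B}p(i)(w_i-\xi_i)\ge0.$$

*Proof.* If $p=0$, take $w=0$. Otherwise, cut $B$ at the real roots of $p$ and, if $p$ is not constant, of $p'$. This gives at most $2d$ intervals. On each of them, $p$ does not change sign and $|p|$ is monotone.

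On one such interval $I$, compute $v=\sum_{i\in I}p(i)\xi_i$. If $v\le0$, set $w=0$ on $I$.

Otherwise let $I'=\{i\in I:|p(i)|\ge v/\rho\}$. Both $I'$ and $I\setminus I'$ are intervals. By (2) and summation by parts, $I\setminus I'$ contributes less than $v$ to the sum. So $I'$ contributes a positive amount. Bisect $I'$, always keeping a half whose contribution is positive. We reach a position $i$ with $p(i)\xi_i>0$ and $|p(i)|\ge v/\rho$. Set $w_i=\rho\operatorname{sign}(\xi_i)$, and set $w=0$ on the rest of $I$. Then $p(i)w_i\ge v$.

Adding over the intervals proves the lemma. ∎

**Step 3: correcting in all directions.** Let $b=\max B$, and define the moment vector
$$M_B(y)=\Big(\sum_{i\in B}\binom{b-i}{t}y_i\Big)_{t=0}^{d-1}.$$
Put $\epsilon=\rho/(dk^d)$. We claim that $O_d(\log k)$ calls to Lemma 4.2 yield a legal $w$, supported in $B$, with
$$\|w\|_1\le2d\rho,\qquad\|M_B(w-\xi)\|_2\le\epsilon.\tag{4}$$

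We use the center-of-gravity method. Let $K_0$ be the unit ball of $\mathbb R^d$. Given $K_j$, let $c^j$ be its centroid, and apply Lemma 4.2 to $p(i)=\sum_t c^j_t\binom{b-i}{t}$. This returns a correction $w^j$. Compute $z^j=M_B(w^j-\xi)$, which satisfies $\langle c^j,z^j\rangle\ge0$. Set
$$K_{j+1}=K_j\cap\{c:\langle c,z^j\rangle\le0\}.$$
Stop when the convex hull of the $z^j$ comes within $\epsilon$ of the origin. The corresponding convex combination of the $w^j$ satisfies (4).

It remains to count the iterations. Summation by parts gives $\|z^j\|_2\le Z:=\sqrt d\,(2d+1)\rho\,\ell^{d-1}$. As long as we have not stopped, some unit vector $c^*$ satisfies $\langle c^*,z^j\rangle<-\epsilon$ for all $z^j$ found so far. The current body then contains the ball of radius $\epsilon/(2Z)$ around $c^*/2$.

Grünbaum's theorem [4] says that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Each of our cuts retains a subset of such a halfspace. So there are $O(d\log(2Z/\epsilon))=O_d(\log k)$ iterations, as claimed.

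**Step 4: drawing the line.** Let $w$ be the sum of the corrections from all stretches, and let $\zeta=w-\xi$. Define
$$y_j=\sum_{i<j}\binom{j-i-1}{d-1}\zeta_i,\qquad j=1,\dots,k.$$
Pascal's rule gives $\Delta^dy=\zeta$, and hence $\Delta^d(\mu+y)=\gamma+w$.

To bound $y_j$, consider the stretches separately. A stretch that contains $j$ contributes at most $(2d+1)\rho\ell^{d-1}$, by (2), (4) and summation by parts. For a stretch that ends at $b<j$, Vandermonde's identity gives
$$\binom{j-i-1}{d-1}=\sum_{t=0}^{d-1}\binom{j-b-1}{d-1-t}\binom{b-i}{t}.$$
By (4), such a stretch contributes at most $dk^{d-1}\epsilon$. Later stretches contribute nothing. Therefore
$$\|y\|_\infty\le(2d+1)\rho\ell^{d-1}+dk^d\epsilon\le r/2.$$

Finally, obtain $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le r/4$, with failure probability $\delta/2$. This costs $O(f_d(1))$ reads. Return the $\nu$ that minimizes $\|\nu-\hat\mu\|_\infty$ subject to $\Delta^d\nu=\gamma+w$.

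The vector $\mu+y$ is feasible, so $\|\nu-\hat\mu\|_\infty\le3r/4$. This gives condition 1. Condition 2 follows from (3).

*Proof of Theorem 4.1.* The procedure above costs $O_d\big(f_d(\ell)+(N/\ell)\log^2k\big)$. For intermediate tables, take $\ell=\lceil\ell^*\rceil$. Scan small tables.

For large tables, take $\ell=k$, use the version of IShift that scans nothing, and set $w=0$. Then (2) and summation by parts give $\|y\|_\infty\le\rho k^{d-1}\le r/2$ directly. The cost is $O_d(f_d(k))$. ∎

### 4.2 Arbitrary Comparisons

Every family admits a bound that is independent of the data. Scale the comparisons so that $\|b\|_1=1$, and define the condition number
$$\kappa=\max_{F,\;y\ne0}\ \frac{\|y\|_1}{\big\|\sum_{b\in F}y_b\,b\big\|_1},$$
where $F$ ranges over the linearly independent subsets of $\mathcal B$. This is a form of Hoffman's constant [5], and $\kappa\ge1$.

> **Theorem 4.3.** Problem 1 can be solved with $O(k\kappa^2r^{-2}\ln(2k/\delta))$ reads. Conversely, suppose each comparison has entries summing to zero, with at most $q$ of them nonzero. If $n\ge16$, $r\le1/96$ and $\delta\le4^{-(q+4)}$, then $\Omega_q(\min\{n,\kappa^2r^{-2}\ln(1/\delta)\})$ reads are necessary.

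*Proof.* **Upper bound.** Obtain $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon:=r/(\kappa+1)$, and let $U=\{b\in\mathcal B:\langle b,\hat\mu\rangle\le\varepsilon\}$. Return the point $\nu$ nearest to $\hat\mu$ in $\ell_\infty$, subject to $\langle b,\nu\rangle\le0$ for all $b\in U$.

If $\langle b,\nu\rangle>0$, then $b\notin U$, and so $\langle b,\mu\rangle>0$. This is condition 2.

By linear programming duality, $\|\nu-\hat\mu\|_\infty=\langle z,\hat\mu\rangle$ for some $z$ in the cone generated by $U$ with $\|z\|_1\le1$. By Carathéodory's theorem, $z=\sum_b y_b\,b$ with $y\ge0$ supported on an independent subset of $U$. Hence $\langle z,\hat\mu\rangle\le\|y\|_1\varepsilon\le\kappa\varepsilon$, which gives condition 1.

**Lower bound.** Choose $F$ and $y$ attaining $\kappa$, scaled so that $z=\sum_b y_b\,b$ has $\|z\|_1=1$. Since $\mathcal B$ is closed under negation, we may assume $y\ge0$.

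The linear functional on the span of $F$ that equals $1$ on each $b\in F$ has norm at most $\kappa$ with respect to $\ell_1$. By the Hahn–Banach theorem, it is represented by a vector $x'$ with $\|x'\|_\infty\le\kappa$. Take $x=\frac12\mathbf 1+3rx'/\kappa$. Then $\langle b,x\rangle=3r/\kappa$ for $b\in F$, and $\langle z,x\rangle=3r$. So the $k$ groups form one ramp with $u_0=3r/\kappa$. Apply Lemmas 3.4 and 3.5. ∎

### 4.3 Gaps and Stacked Bars

Comparing two gaps is the same as comparing two stacks of two bars each. Allowing these comparisons removes the benefit of sampling, even when there are few groups.

> **Theorem 4.4.** Let $k\ge4$, $n\ge16$, $r\le1/96$ and $\delta\le2^{-10}$. The family Gaps requires $\Omega(\min\{N,\ k2^kr^{-2}\ln(k/\delta)\})$ reads in the worst case. This is $\Omega(N)$ when $k\ge\log_2n$. It can be solved with $\min\{N,\ 2^{O(k)}r^{-2}\ln(1/\delta)\}$ reads.

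*Proof.* **Lower bound.** Let $h=\lfloor k/2\rfloor$. Use $h+1$ constant groups as a ruler, with values
$$x_0=\tfrac12,\qquad x_j=\tfrac12+3r\,2^{1-j}\quad(1\le j\le h).$$
Each of the other $s\ge k/4$ groups is a block by itself, with $x_i=1/2$. Take $u_0=x_h-x_0$.

For $1\le j<h$, the gaps $\mu_j-\mu_{j+1}$ and $\mu_{j+1}-\mu_0$ are equal. A faithful chart must draw them equal, so $\nu_j-\nu_0=2(\nu_{j+1}-\nu_0)$. Condition 1 forces $\nu_1>\nu_0$, and hence $\nu_h>\nu_0$. Thus any output with $\nu_h\le\nu_0$ has the empty set as a trap.

Now suppose $\nu_h>\nu_0$, and let $i$ be a group outside the ruler. Then $\nu_i>\nu_0$ or $\nu_i<\nu_h$. The sign $\sigma_i=-1$ falsifies the first inequality, and $\sigma_i=+1$ falsifies the second. So Lemma 3.4 applies with $q=1$ and $u_0^{-2}=\Omega(2^k/r^2)$.

**Upper bound.** Before scaling, each comparison is an integer vector of $\ell_1$ norm at most $4$. An independent set of them has a nonsingular square submatrix of full size. By Cramer's rule and Hadamard's inequality, the entries of its inverse have magnitude at most $4^{k-1}$. Hence $\kappa\le k4^k$. Apply Theorem 4.3, or scan the table if that is cheaper. ∎

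## 5. Related Work

**Sampling for Visualization.** The model, the ordering guarantee, and the trend and choropleth variants come from [1]. Its bounds either depend on the gaps or permit inversions below the resolution. Later work considers perceptual error models [6] and incrementally refined charts [7]. M4 [8] produces exact pixel renderings by aggregating the full data.

**Shifted Rounding and Replicability.** Random shifts were used to stabilize rounding by Saks and Zhou [9]. Dixon et al. [10] estimate $k$ coin biases list-replicably with $O(k^3r^{-2}\log(k/\delta))$ tosses in total. The closest work to Section 3 is [2], which uses a common random shift to obtain $\tilde O(k^2/r^2)$ tosses in expectation. IShift replaces the random shift with a search, which gives a fixed budget and optimal logarithms. A faithful chart need not come from a short list, so lower bounds for list replicability do not imply ours.

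**Ranking and Clustering.** Coarse ranking [11] finds clusters of prescribed sizes, and the MaxGap problem [12] finds the largest gap between adjacent means. In both, the instance determines which boundaries must be found, and the cost depends on the gaps there. In Problem 1 the algorithm chooses the boundaries, which is why a gap-free bound exists.

**Sign-Preserving Approximation.** Frank and Tardos [13] replace a known vector by a simpler one while preserving the signs of its small integer combinations. SiZer [14] marks the statistically significant rises and falls of a smoothed curve. Neither concerns how many samples a chart needs. The duality argument in Theorem 4.3 follows Hoffman [5]. The center-of-gravity method and the likelihood-ratio accounting in Lemma 3.4 are standard tools.

## 6. Conclusions

Allowing ties makes it possible to exclude false differences at a cost that does not depend on the gaps between averages. In the intermediate regime, and up to logarithms, the fraction of the table that must be read is $(r^2n)^{-1/2}$ for bars and slopes, and $(r^2n)^{-1/4}$ for bends. Comparisons between gaps can force a constant fraction to be read.

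These are worst-case results, and we have neither optimized the constants nor run experiments. Two questions remain open. One is whether the factor $\log^2k$ in Theorem 4.1 can be removed. The other is the cost for an arbitrary adjacency graph, where the bounds of Theorem 4.3 differ by a factor of about $k$ even when the groups are very large.
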